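\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Beating a Second SGD Saturation with Shrinking Minibatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail-averaged minibatch SGD is known to attain optimal rates for least squares when the noise has constant order. We prove a sharper risk bound, valid for every sample size, noise level and sequence of batch sizes. With matching lower bounds, it gives the worst-case risk, up to constants, of constant batches and of the best batch schedule for a given budget. At low noise, constant batches saturate despite tail-averaging, and optimal accuracy can require of the order of $n$ passes over $n$ points. Batches of size $n/t$ at step $t$ match full-batch gradient descent within $O(\log n)$ passes. A tuned shrinking schedule needs $O(1)$ passes, except at two critical smoothness levels, where a logarithm can be necessary.
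\end{abstract}

\section{Introduction}

How well stochastic gradient descent (SGD) learns depends jointly on its step-size, its batch sizes, the number of passes and the averaging scheme. For nonparametric least squares, one pass with averaging was analyzed in \cite{DB16}, several passes with minibatches in \cite{LR17,LC20}, and several passes with averaging in \cite{PRB18}. Tail-averaging was studied in finite dimensions in \cite{JKKNS18}. Our point of departure is the main theorem of M\"ucke, Neu and Rosasco \cite{MNR19}, which treats all these ingredients together. It shows that tail-averaging removes the saturation of uniform averaging, so that one pass with a constant batch size is optimal at every smoothness level. The variance terms of that theorem do not decrease with the noise, and it never certifies a risk below order $1/n$.

Later work shows that more happens below this level. With fresh noiseless samples, SGD can converge faster than $1/n$, at a rate limited by the regularity of the inputs \cite{BBG20,VPF21}. Zhao, Li and Gu \cite{ZLG26}, also with fresh samples and under fourth-moment conditions, show that gradient noise moves the initial error into slow directions, where it survives tail-averaging. For several passes, instance-dependent bounds appear in \cite{ZWBGK22}. Chen, Zhou and Zhou \cite{CZZ26} allow varying batch sizes for Gaussian power-law inputs with noise of constant order, and determine the multipass fluctuation up to a logarithm. Full-batch methods are studied at low noise in \cite{LPW24}, and their bias in \cite{KFBLW26}.

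We strengthen the theorem of \cite{MNR19} in its own setting of arbitrary bounded inputs. Our bound allows any batch sizes, needs no lower bound on $n$, and separates label noise from the noise created by the signal. We then prove that it is sharp. This yields the exact order of the number of passes needed for optimal accuracy, both with constant batches and with the best schedule. The two can differ by a factor of order $n$. As far as we know, neither order was available before.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:app} explains why batches should shrink. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:ex} works out an example. All proofs are in the appendices.

\section{Least Squares Learning with Scheduled Minibatches}\label{sec:setting}

\subsection{The learning problem}

Let $(X,Y)$ take values in $\cH\times\mathbb R$, where $\cH$ is a real separable Hilbert space. We observe independent copies $z_i=(x_i,y_i)$, $i=1,\dots,n$, and wish to minimize $\E(Y-\ip{w,X})^2$. Put $\Sigma=\E[X\otimes X]$ and $h=\E[YX]$. For a positive operator $A$, write $\|w\|_A=\|A^{1/2}w\|$.

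\begin{assumption}\label{a1}
We have $\|X\|\le\kappa$ a.s.\ and $\E Y^2<\infty$. There is $w_*\in\cH$ with $\Sigma w_*=h$, and $\eps=Y-\ip{w_*,X}$ satisfies $\E[\eps^2\mid X]\le\sigma^2$ a.s.
\end{assumption}

Thus $\E[\eps X]=0$, but $\E[\eps\mid X]$ need not vanish. The condition $|Y|\le M$ of \cite{MNR19} gives $\sigma=M+\kappa\|w_*\|$. The excess risk of $w$ is $\|w-w_*\|_\Sigma^2$.

\subsection{The stochastic gradient iteration}

Fix a step-size $\gamma$ with $\gamma\kappa^2\le1/4$ and positive integers $b_0,\dots,b_{T-1}$. Let $B_t$ be a list of $b_t$ indices, all drawn uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Starting at $w_0=0$, set
\[
w_{t+1}=w_t+\frac{\gamma}{b_t}\sum_{i\in B_t}(y_i-\ip{x_i,w_t})x_i,
\qquad
\bar w=\frac1L\sum_{t=S+1}^Tw_t,\qquad L=T-S\ge 1.
\]
The \emph{budget} is $m=\sum_tb_t$, and the number of passes is $m/n$. We write $v_t$ for full-batch gradient descent (GD), $u_t=w_*-(I-\gamma\Sigma)^tw_*$ for population GD, and $\bar v,\bar u$ for their tail averages. Throughout,
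\[
\tau=\gamma T,\qquad\lambda=1/\tau,\qquad\lambda_t=1/(\gamma t),\qquad\eta=\kappa^2\tau/n .
\]

\section{An Appetizer: Why Batches Should Shrink}\label{sec:app}

For $\mu>0$ let $\cN(\mu)=\Tr[\Sigma(\Sigma+\mu)^{-1}]$ be the effective dimension, and define
\[
V_\mu(e)=\sigma^2\cN(\mu)+\frac{\kappa^2}{\mu}\,\|e\|^2_{\min\{\Sigma,\;\mu\cN(\mu)\}} ,
\]
where the minimum is taken in the sense of spectral calculus. Splitting $e$ at the eigenvalue $\mu\cN(\mu)$ shows that $3V_\mu(e)$ bounds the second moment of a stochastic gradient at $w_*+e$, in the norm of $(\Sigma+\mu)^{-1}$.

The following first-order picture serves only as motivation. A gradient error at step $t$ reaches $\bar w$ through an operator of size at most about $T^{-1}(\Sigma+\lambda)^{-1}$. Independent minibatches should therefore cost $T^{-2}\sum_tV_\lambda(u_t-w_*)/b_t$. If label noise dominates, all steps count equally, and constant batches are natural. Otherwise the first steps dominate, since $u_t-w_*$ is then large. Discarding early iterates does not help, because directions with eigenvalue near $\lambda$ remember these errors until time $T$.

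Full-batch GD reuses one sample, so its errors add up before being squared. They should cost $V_\lambda\big(T^{-1}\sum_t(u_t-w_*)\big)/n$. This is comparable to $\cS_T$, where
\[
\cS_t=\frac1n\,V_{\lambda_t}\big(\lambda_t(\Sigma+\lambda_t)^{-1}w_*\big)\quad(t\ge1),\qquad\cS_0=0 .
\]
To compare the two costs, group the pairs $(i,j)$ by their maximum to get
\begin{equation}\label{eq:key}
\sum_{t<T}(t+1)q^{2t}\le\sum_{i,j<T}q^{i+j}=\Big(\sum_{t<T}q^t\Big)^2,\qquad0\le q\le1 .
\end{equation}
Applied in each eigendirection, this suggests that $b_t=n/(t+1)$ is as good as the full batch, whatever $T$, $\Sigma$, $w_*$ and $\sigma$ are.

\section{Main Results and Discussion}\label{sec:main}

We begin with a bound for a single distribution, and then derive worst-case risks and optimal budgets.

\begin{theo}\label{th1}
Let Assumption~\ref{a1} hold and $\gamma\kappa^2\le1/4$. For all $n$, all $0\le S<T$ and all batch sizes,
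\[
\E\|\bar w-\bar u\|_\Sigma^2\le C\Big(\frac TL\Big)^2(1+\eta)^5
\left[\cS_T+\frac1{T^2}\sum_{t=0}^{T-1}\frac{V_\lambda(u_t-w_*)+\kappa^2\tau\,\cS_t}{b_t}\right],
\]
where $C$ is an absolute constant. The same bound without the sum holds for $\bar v$. If $b_t\ge n/(t+1)$ for all $t$, the bracket is at most $(5+2\eta\log(eT))\,\cS_T$.
\end{theo}

By the triangle inequality, the square root of the expected excess risk differs from the deterministic quantity $\|\bar u-w_*\|_\Sigma$ by at most the square root of this bound. The term $\cS_T$ is due to sampling, and the sum is due to minibatching. To obtain rates we use the two assumptions of \cite{MNR19}.

\begin{assumption}\label{a2}
For some $r\ge0$, $w_*=\Sigma^rv_*$ with $\|v_*\|\le R$.
\end{assumption}

\begin{assumption}\label{a3}
For some $\nu\in(0,1]$, $\cN(\mu)\le C_\nu\mu^{-\nu}$ for all $\mu>0$.
\end{assumption}

Let $\cH$ be infinite dimensional, let $\cP(r,\sigma)$ be the set of laws satisfying Assumptions~\ref{a1}--\ref{a3}, and put
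\[
\cR=\sup_{\cP(r,\sigma)}\E\|\bar w-w_*\|_\Sigma^2 .
\]
Fix $K\ge3$. The constants in $\lesssim$ and $\asymp$, and a sufficiently large constant $\tau_0$, depend only on $r,\nu,\kappa,R,C_\nu,K$. In particular, they do not depend on $\sigma$. Call $(\gamma,S,T)$ \emph{admissible} if
\[
\gamma\kappa^2\le1/4,\qquad \min\{S,L\}\ge T/K,\qquad\tau_0\le\gamma T\le n/\kappa^2 .
\]
For $r\le1/2$ the condition on $S$ may be dropped. Define
\[
\omega=(1-\nu)\min\{2r,1\},\qquad
\beta=\begin{cases}2r,&r\le1/2,\\1+(1-\nu)\min\{2r-1,1\},&r>1/2,\end{cases}
\]
\[
\cF(\lambda)=\lambda^{2r+1}+\frac{\sigma^2\lambda^{-\nu}+\lambda^\beta}{n},\qquad
\ell(\lambda)=\begin{cases}\log(e/\lambda),&r=\frac12,\text{ or }r=1\text{ and }\nu<1,\\1,&\text{otherwise.}\end{cases}
\]
Note that $\omega\le\beta\le\min\{2r,2-\nu\}$, and that $\omega<\beta$ whenever $r>0$.

\begin{theo}\label{th2}
For all $\sigma\ge0$ and all admissible parameters, the following hold.
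\begin{itemize}
\item[(a)] With a constant batch size,
\[
\cR\asymp\cF(\lambda)+\frac{\sigma^2\lambda^{-\nu}+\lambda^\omega}{m}.
\]
\item[(b)] With $b_t=\lceil n/(t+1)\rceil$, and also for full-batch GD, $\cR\asymp\cF(\lambda)$.
\item[(c)] Every schedule with budget at most $m$ has
\[
\cR\gtrsim\cF(\lambda)+\frac{\sigma^2\lambda^{-\nu}+\ell(\lambda)\lambda^\beta}{m}.
\]
For every $m\ge2T$, the nonincreasing schedule \eqref{eq:sched} attains this order.
\end{itemize}
\end{theo}

To turn this into a number of passes we need a target accuracy. Put
\[
\mu_1=\Big(\frac{\sigma^2}n\Big)^{\frac1{2r+1+\nu}},\qquad
\mu_2=\sigma^{\frac2{\beta+\nu}},\qquad
\lambda_*=\max\Big\{\frac1n,\min\{\mu_1,\mu_2\}\Big\},
\]
\[
\Phi_n=\mu_1^{2r+1}+\frac{\mu_2^\beta}n+n^{-1-\beta}.
\]
Then $\cF(\lambda_*)\lesssim\Phi_n$, and no estimator has worst-case risk of smaller order than $\Phi_n$. We use the latter fact as a benchmark, and prove it in Proposition~\ref{p:minimax} to keep the paper self-contained.

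\begin{cor}\label{cor}
Let $\sigma\in[0,1]$ and let $n$ be large. Over admissible parameters, the least number of passes that gives $\cR\lesssim\Phi_n$ has order
\[
1+\frac{\lambda_*^\omega}{n\Phi_n}\quad\text{for constant batches},\qquad
1+\frac{\ell(\lambda_*)\lambda_*^\beta}{n\Phi_n}\lesssim\ell(\lambda_*)\quad\text{for general schedules}.
\]
More precisely, a constant multiple of this number suffices, and $\cR\le A\Phi_n$ requires at least $c(A)>0$ times this number. The schedule $b_t=\lceil n/(t+1)\rceil$ with $\gamma=1/(4\kappa^2)$ and $T\asymp1/\lambda_*$ gives $\cR\lesssim\Phi_n$ in $O(\log n)$ passes.
\end{cor}

\paragraph{Comparison with the earlier bound:}
For $b_t=b$, $|Y|\le M$, $T\lesssim L$ and $\alpha\in(0,1]$, Theorem~1 of \cite{MNR19} bounds the risk by a multiple of
\[
\|\bar u-w_*\|_\Sigma^2+\frac{\cN(1/\gamma L)}n+\frac{\Tr[\Sigma^\alpha](\gamma L)^\alpha}{bL}.
\]
Its sample size condition, in the precise form of their appendix, is $n\ge16\kappa^2\gamma L\max\{1,\cN(1/\gamma L)\}$. Since $V_\mu(e)\le(\sigma^2+\kappa^2\|e\|^2)\cN(\mu)$ and $\cN(\mu)\le\Tr[\Sigma^\alpha]\mu^{-\alpha}$, Theorem~\ref{th1} implies this bound as soon as $n\gtrsim\kappa^2\gamma L$. For fixed $\sigma>0$ we recover the one-pass rate $n^{-(2r+1)/(2r+1+\nu)}$, which cannot be improved \cite{CDV07,BM18}. For small $\sigma$ the gain is polynomial: our bound goes down to $n^{-(3-\nu)}$, while the display above stays at order $1/n$ or more.

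\paragraph{A second saturation:}
Take $\sigma=0$ and one pass. By Theorem~\ref{th2}(a), the best risk with constant batches is of order $n^{-1-\omega}$. It stops improving at $r=1/2$, as it does for uniform averaging, but here the cause is stochastic. Shrinking batches give $\ell(1/n)\,n^{-1-\beta}$ at the same cost. The mechanism is the transfer to slow directions described for fresh samples in \cite{ZLG26}. Theorem~\ref{th2} determines its size when data are reused, and how much of it scheduling can remove. The remaining term $\lambda^\beta/n$ is shared with GD. It is related to the saturation of noiseless kernel methods in \cite{LPW24}.

\paragraph{The benefit of shrinking batches:}
The schedule $n/(t+1)$ depends on none of $T,r,\nu,\sigma$. One run with $O(n\log n)$ gradient evaluations has the worst-case risk of full-batch GD at every admissible stopping time, while GD spends order $n^2$ evaluations on the same path. A common recommendation is to increase the batch size \cite{SKYL18}, and the allocation rule of \cite{CZZ26} favors the steps whose noise most affects the last iterate. There is no conflict: averaging already handles late noise, and at low noise the costly steps are the first ones.

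\paragraph{Scope:}
All bounds are in expectation. The lower bounds on passes concern the iteration of Section~\ref{sec:setting} with $\gamma T\le n/\kappa^2$. Up to constants, this includes every horizon covered by \cite{MNR19}. We make no claim about the cost of longer horizons or of other algorithms.

\section{A Worked Illustration}\label{sec:ex}

The table lists the orders given by Theorem~\ref{th2} and Corollary~\ref{cor} for $\nu=1/2$ and $\sigma=0$.
\begin{center}
\begin{tabular}{l|ccccc}
 &$r=1/4$&$r=1/2$&$r=3/4$&$r=1$&$r>1$\\\hline
optimal risk&$n^{-3/2}$&$n^{-2}$&$n^{-9/4}$&$n^{-5/2}$&$n^{-5/2}$\\
risk after one pass, constant batch&$n^{-5/4}$&$n^{-3/2}$&$n^{-3/2}$&$n^{-3/2}$&$n^{-3/2}$\\
passes needed, constant batch&$n^{1/4}$&$n^{1/2}$&$n^{3/4}$&$n$&$n$\\
passes needed, best schedule&$1$&$\log n$&$1$&$\log n$&$1$
\end{tabular}
\end{center}
The gap persists with noise. For any $\nu$, $r>1$ and $1/n\le\sigma\le n^{-1/(2r-1+\nu)}$, we have $\lambda_*=\sigma$ and $\Phi_n\asymp\sigma^{2-\nu}/n$. Constant batches then need order $1/\sigma$ passes, and shrinking batches need $O(1)$.

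\appendix

\section{Analysis}

As in \cite{LR17,MNR19}, we write $w_t-u_t=d_t+e_t$, with $d_t=v_t-u_t$ and $e_t=w_t-v_t$. Since
\begin{equation}\label{eq:window}
\bar w-\bar u=\frac1{\gamma L}\Big(\gamma\sum_{t=1}^T(d_t+e_t)-\gamma\sum_{t=1}^S(d_t+e_t)\Big),
\end{equation}
it suffices to bound partial sums. Matrix concentration would cost a logarithm when $\tau\asymp n$. We use exchangeability and rank-one updates instead, as Mourtada and Rosasco \cite{MR22} do for ridge regression. Contour integrals carry the ridge estimates over to GD. They were used for spectral algorithms in \cite{LGSL24}, and together with rank-one updates in \cite{LGH26}. The coupling in Appendix~\ref{s:sgd} is a form of on-average stability \cite{LY20}.

Let $z_0=(x_0,y_0)$ be one more independent observation, and set
\[
\hS=\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad
\hS_-=\hS-\frac{x_1\otimes x_1}n,\qquad
\hS_+=\hS+\frac{x_0\otimes x_0}n,\qquad Q=I-\gamma\hS .
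\]
In Appendices~\ref{s:filter}--\ref{s:sgd}, a prime means that $z_1$ is replaced by $z_0$ while the batches are kept, and $c,C$ denote absolute constants.

\section{Spectral Filtering Properties}\label{s:filter}

Let $g_k(s)=\gamma\sum_{j<k}(1-\gamma s)^j$. Then $u_k=g_k(\Sigma)h$ and $v_k=g_k(\hS)\hat h$, where $\hat h=\frac1n\sum_iy_ix_i$. For $1\le k\le T$ and $0\le\gamma s\le1$,
\begin{equation}\label{eq:g}
\gamma k(1-\gamma s)^{k-1}\le g_k(s)\le\min\{\tau,1/s\}\le\frac2{s+\lambda}.
\end{equation}

\begin{lemma}\label{l:contour}
For $t\ge1$, let $\Gamma_t$ be the positively oriented boundary of the triangle with vertices $-\lambda_t$ and $\gamma^{-1}(1\pm\frac i4(1+\frac1t))$. For $s\in[0,\kappa^2]$ and $\zeta\in\Gamma_t$,
\[
|s-\zeta|\ge\frac{s+\lambda_t}5,\qquad|1-\gamma\zeta|\le2,\qquad\oint_{\Gamma_t}|1-\gamma\zeta|^t\,|d\zeta|\le C\lambda_t .
\]
Moreover,
\[
g_t(s)=\frac1{2\pi i}\oint_{\Gamma_t}\frac{(1-\gamma\zeta)^t}{\zeta(s-\zeta)}\,d\zeta,\qquad
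\gamma\sum_{j=1}^tg_j(s)=-\frac1{2\pi i}\oint_{\Gamma_t}\frac{(1-\gamma\zeta)^{t+1}}{\zeta^2(s-\zeta)}\,d\zeta .
\]
\end{lemma}

\begin{proof}
On the slanted sides, $\gamma\zeta=-1/t+u(1\pm i/4)$ with $0\le u\le1+1/t$. These lines are at distance $(s+\lambda_t)/\sqrt{17}$ from $s$. Also $|1-\gamma\zeta|\le1+1/t-3u/4$, so $|1-\gamma\zeta|^t\le e^{1-3ut/4}$. The vertical side has length at most $1/\gamma$. On it, $|1-\gamma\zeta|\le1/2$ and $|s-\zeta|\ge3/(4\gamma)$, while $s+\lambda_t\le5/(4\gamma)$. This proves the inequalities.

The first identity is the residue theorem, and it holds on $\Gamma_t$ with any exponent $j$ in place of $t$. Sum these identities using $\gamma\sum_{j=1}^t(1-\gamma\zeta)^j=[(1-\gamma\zeta)-(1-\gamma\zeta)^{t+1}]/\zeta$. The term $(1-\gamma\zeta)/(\zeta^2(s-\zeta))$ integrates to zero, since it is $O(|\zeta|^{-2})$ and has all its poles inside $\Gamma_t$.
\end{proof}

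\section{Bounds for Gradient Descent}

For $\mu\ge\lambda$ put $G=(\hS+\mu)^{-1}$ and $G_-=(\hS_-+\mu)^{-1}$. Then $\|x_1\|_{G_-}^2\le n\eta$, and the Sherman--Morrison formula gives $\|x_1\|_{G_-}^2\le(1+\eta)\|x_1\|_G^2$. By exchangeability and concavity of $A\mapsto\Tr[A(A+\mu)^{-1}]$, we have $\E\|x_1\|_G^2=\E\Tr[\hS G]\le\cN(\mu)$. Since $G\preceq G_-$,
\begin{equation}\label{eq:lev}
\E\|x_0\|_G^2\le\E\|x_1\|_{G_-}^2\le(1+\eta)\cN(\mu).
\end{equation}
We now complexify $\cH$, extending $\ip{x,\cdot}$ linearly for real $x$.

\begin{lemma}\label{l:ridge}
Let $\mu\ge\lambda$, and let $\zeta\in\mathbb C$ satisfy $|s-\zeta|\ge(s+\mu)/5$ for $s\in[0,\kappa^2]$. For a deterministic vector $e$, put
\[
a_i=\eps_i+\ip{x_i,e},\qquad\xi=\frac1n\sum_{i=1}^na_ix_i-\E[a_1x_1],\qquad\theta=(\hS-\zeta)^{-1}\xi .
\]
Then, with $v=V_\mu(e)/n$,
\[
\E\|\theta\|_{\hS}^2\le C(1+\eta)^2v,\qquad
\E\|\theta-\theta'\|_{\hS_-+\mu}^2\le C(1+\eta)^3\frac vn,\qquad
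\E\|\theta\|_\Sigma^2\le C(1+\eta)^4v .
\]
\end{lemma}

\begin{proof}
Let $U=\frac1n\E[|a_1|^2\|x_1\|_{G_-}^2]$. Split $e=e^{\rm hi}+e^{\rm lo}$ along the eigenvalues of $\Sigma$ above and at most $\mu\cN(\mu)$. For $\eps_1$ and $\ip{x_1,e^{\rm hi}}$, condition on the inputs and use \eqref{eq:lev}. For $\ip{x_1,e^{\rm lo}}$, use $\|x_1\|_{G_-}^2\le\kappa^2/\mu$. This gives
\[
U\le\frac3n\Big[(1+\eta)\cN(\mu)(\sigma^2+\kappa^2\|e^{\rm hi}\|^2)+\frac{\kappa^2}\mu\|e^{\rm lo}\|_\Sigma^2\Big]\le3(1+\eta)v .
\]
Subtracting the equations that define $\theta$ and $\theta'$ gives
\begin{equation}\label{eq:swap}
\theta-\theta'=(\hS_--\zeta)^{-1}(k-k'),\qquad k=\tfrac1n(a_1-\ip{x_1,\theta})x_1 .
\end{equation}
Since $\E|\ip{x_1,\theta}|^2=\E\|\theta\|^2_{\hS}$, Minkowski's inequality yields
\begin{equation}\label{eq:k}
\E\|k'\|_{G_-}^2=\E\|k\|_{G_-}^2\le\frac1n\Big(\sqrt U+\sqrt{\eta\,\E\|\theta\|_{\hS}^2}\Big)^2 .
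\end{equation}

Suppose first that $e$ is real and $\zeta=-\mu$. Let $D=\E\|\xi\|_G^2=\E\ip{\xi,\theta}$, which is finite and at least $\E\|\theta\|_{\hS}^2$. By exchangeability, and then \eqref{eq:swap}, \eqref{eq:k} and Cauchy--Schwarz,
\[
D=\E[a_1\ip{x_1,\theta}]-\E[a_0\ip{x_0,\theta}]=\E[a_1\ip{x_1,\theta-\theta'}]\le2U+2\sqrt{\eta UD}.
\]
Hence $\E\|\xi\|_G^2\le4(1+\eta)U$. Taking real and imaginary parts extends this to complex $e$.

For general $\zeta$ we have $\|\theta\|_{\hS}\le5\|\xi\|_G$, which gives the first claim. The second follows from \eqref{eq:swap} and \eqref{eq:k}. For the third,
\[
\E\|\theta\|_\Sigma^2=\E|\ip{x_0,\theta}|^2\le2\E|\ip{x_0,\theta'}|^2+2n\eta\,\E\|\theta-\theta'\|_{\hS_-+\mu}^2,
\]
and $\E|\ip{x_0,\theta'}|^2=\E\|\theta\|_{\hS}^2$.
\end{proof}

\begin{prop}\label{p:gd}
The sequence $t^2\cS_t$ is nondecreasing. For $0\le t\le T$,
\[
\E\|d_t\|_{\hS}^2\le C(1+\eta)^2\cS_t,\qquad
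\E\|d_t-d_t'\|_{\hS_-}^2\le C(1+\eta)^3\frac{\cS_t}n,
\]
\[
\E\Big\|\gamma\sum_{j=1}^td_j\Big\|_\Sigma^2\le C(1+\eta)^4\tau^2\cS_T .
\]
\end{prop}

\begin{proof}
At $\mu=\lambda_t$,
\[
n\mu^{-2}\cS_t=\sigma^2\mu^{-2}\cN(\mu)+\kappa^2\big\langle w_*,\min\{\Sigma/\mu,\cN(\mu)\}(\Sigma+\mu)^{-2}w_*\big\rangle ,
\]
and this is nonincreasing in $\mu$. The three bounds are trivial for $t=0$.

For $t\ge1$ and $\zeta\in\Gamma_t$, let $\theta_\zeta=(\hS-\zeta)^{-1}\hat h-(\Sigma-\zeta)^{-1}h$. This is the vector $\theta$ of Lemma~\ref{l:ridge} for $\mu=\lambda_t$ and
\[
e=w_*-(\Sigma-\zeta)^{-1}h=-\zeta(\Sigma-\zeta)^{-1}w_* .
\]
By Lemma~\ref{l:contour}, $|\zeta|\ge\lambda_t/5$ and $V_{\lambda_t}(e)/n\le25|\zeta|^2\lambda_t^{-2}\cS_t$. The same lemma gives
\[
d_t=\frac1{2\pi i}\oint_{\Gamma_t}(1-\gamma\zeta)^t\theta_\zeta\frac{d\zeta}\zeta,\qquad
\gamma\sum_{j=1}^td_j=-\frac1{2\pi i}\oint_{\Gamma_t}(1-\gamma\zeta)^{t+1}\theta_\zeta\frac{d\zeta}{\zeta^2}.
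\]
Apply Minkowski's integral inequality and Lemma~\ref{l:ridge}. This gives the first two bounds, and the third with $\lambda_t^{-2}\cS_t\le\tau^2\cS_T$.
\end{proof}

\section{A General Feedback Estimate}

Minibatch noise changes the residuals, which creates further noise. The following deterministic lemma controls the response to one impulse. From now on, $G$ and $G_-$ are taken at $\mu=\lambda$.

\begin{lemma}\label{l:feedback}
Define $D_{0,i}=1$ and, for $t\ge1$,
\[
D_{t,i}=\frac{\gamma^2}n\sum_{s<t}\sum_{j=1}^nD_{s,j}\ip{x_i,Q^{t-1-s}x_j}^2 .
\]
Then, for $1\le k\le T$ and $y\in\cH$,
\[
\sum_{s<k}\frac1n\sum_{j=1}^nD_{s,j}\ip{y,g_{k-s}(\hS)x_j}^2\le C\|y\|_G^2 .
\]
\end{lemma}

\begin{proof}
Let $W_1=\max_i\sum_{t<T}D_{t,i}$ and $W_2=\max_{i,\,t<T}(t+1)D_{t,i}$. Since $\gamma\sum_l\hS Q^{2l}\preceq I$, we have $W_1\le1+\gamma\kappa^2W_1$. Thus $W_1\le4/3$.

Put $k_0=\lfloor k/2\rfloor$. Any vectors $f_0,\dots,f_{k-1}$ satisfy
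\begin{equation}\label{eq:two}
\sum_{s<k}\frac1n\sum_jD_{s,j}\ip{f_s,x_j}^2
\le W_1\Big(\|f_0\|_{\hS}+\sum_{0<s<k_0}\|f_s-f_{s-1}\|_{\hS}\Big)^2+\frac{W_2}{k_0+1}\sum_{s=k_0}^{k-1}\|f_s\|_{\hS}^2 .
\end{equation}
Indeed, for $s<k_0$ we bound $|\ip{f_s,x_j}|$ by $|\ip{f_0,x_j}|+\sum_{0<l<k_0}|\ip{f_l-f_{l-1},x_j}|$, sum over $s$, and use Minkowski's inequality in $j$. For $s\ge k_0$ we use $D_{s,j}\le W_2/(k_0+1)$.

Take first $f_s=Q^{k-1-s}x_i$. By \eqref{eq:g}, $\|f_0\|_{\hS}^2\le\kappa^2/(\gamma k)$. For $0<s<k_0$ we have $f_s-f_{s-1}=\gamma\hS Q^lx_i$ with $l\ge k/2$. Since $u^3(1-u)^k\le(3/(ek))^3$ on $[0,1]$, it follows that $\|f_s-f_{s-1}\|_{\hS}^2\le4\kappa^2/(\gamma k^3)$. Also $\sum_s\|f_s\|_{\hS}^2\le\kappa^2/\gamma$. So \eqref{eq:two} gives
\[
(k+1)D_{k,i}\le\gamma\kappa^2(8W_1+2W_2)\le2W_1+W_2/2 ,
\]
and therefore $W_2\le16/3$.

Now take $f_s=g_{k-s}(\hS)y$. By \eqref{eq:g}, $\|f_s\|_{\hS}\le2\|y\|_G$, and $\|f_s-f_{s-1}\|_{\hS}=\|\gamma Q^{k-s}y\|_{\hS}\le4\|y\|_G/k$ for $0<s<k_0$. The right side of \eqref{eq:two} is then at most $(16W_1+4W_2)\|y\|_G^2$.
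\end{proof}

\section{The SGD Variance Term}\label{s:sgd}

\begin{prop}\label{p:sgd}
For $k\le T$,
\[
\E\Big\|\gamma\sum_{t=1}^ke_t\Big\|_\Sigma^2\le C(1+\eta)^5\gamma^2\sum_{t<T}\frac{V_\lambda(u_t-w_*)+\kappa^2\tau\cS_t}{b_t}.
\]
\end{prop}

\begin{proof}
For an array $(c_i)$, let $\Delta_t[c_i]=b_t^{-1}\sum_{i\in B_t}c_ix_i-n^{-1}\sum_{i=1}^nc_ix_i$. Then
\begin{equation}\label{eq:e}
e_{t+1}=Qe_t+\gamma\Delta_t[y_i-\ip{x_i,w_t}],\qquad e_0=0.
\end{equation}
Split $w_*=w^{\rm hi}+w^{\rm lo}$ along the eigenvalues above and at most $\lambda\cN(\lambda)$. Put
\[
a_{t,i}=\eps_i+\ip{x_i,(I-\gamma\Sigma)^tw^{\rm hi}},\qquad\bar o_t=(I-\gamma\Sigma)^tw^{\rm lo}-d_t ,
\]
so that $y_i-\ip{x_i,v_t}=a_{t,i}+\ip{x_i,\bar o_t}$. By linearity, $e_t=q_t+\psi_t$, where $q_0=\psi_0=0$ and
\[
q_{t+1}=Qq_t+\gamma\Delta_t[a_{t,i}-\ip{x_i,q_t}],\qquad
\psi_{t+1}=Q\psi_t+\gamma\Delta_t[\ip{x_i,o_t}],\qquad o_t=\bar o_t-\psi_t .
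\]
Given the data, the terms $\Delta_t[c_{t,i}]$ are martingale differences, with conditional covariance at most $(nb_t)^{-1}\sum_ic_{t,i}^2\,x_i\otimes x_i$. So $q_t$ and $\psi_t$ are centered given the data. If $f$ is either process and $c_{t,i}$ is its array, then $\gamma\sum_{t=1}^kf_t=\gamma\sum_{s<k}g_{k-s}(\hS)\Delta_s[c_{s,i}]$. Hence
\begin{equation}\label{eq:iso}
\E\Big\|\gamma\sum_{t=1}^kf_t\Big\|_\Sigma^2\le\gamma^2\sum_{s<k}\frac1{nb_s}\sum_{i=1}^n\E\big[c_{s,i}^2\ip{x_0,g_{k-s}(\hS)x_i}^2\big].
\end{equation}

\medskip\noindent\textbf{Step 1: the process $q$.}
Let $M_{t,i}=b_t^{-1}\E[(a_{t,i}-\ip{x_i,q_t})^2\mid x_1,\dots,x_n]$ and $\alpha_t=2\sigma^2+2\kappa^2\|(I-\gamma\Sigma)^tw^{\rm hi}\|^2$. The cross term vanishes because $q_t$ is centered given the data. Using $b_t\ge1$,
\[
M_{t,i}\le\frac{\alpha_t}{b_t}+\frac{\gamma^2}n\sum_{s<t}\sum_jM_{s,j}\ip{x_i,Q^{t-1-s}x_j}^2 .
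\]
By induction, $M_{t,i}\le\sum_{s\le t}(\alpha_s/b_s)D_{t-s,i}$. Insert this in \eqref{eq:iso}, apply Lemma~\ref{l:feedback} with $k-s$ in place of $k$, and use \eqref{eq:lev}:
\begin{equation}\label{eq:q}
\E\Big\|\gamma\sum_{t=1}^kq_t\Big\|_\Sigma^2\le C(1+\eta)\gamma^2\sum_{s<T}\frac{\alpha_s\cN(\lambda)}{b_s},
\qquad\alpha_s\cN(\lambda)\le2V_\lambda(u_s-w_*).
\end{equation}

\medskip\noindent\textbf{Step 2: energy of $\psi$.}
Set
\[
\Omega=\sum_{t<T}\frac{\|(I-\gamma\Sigma)^tw^{\rm lo}\|_\Sigma^2+\cS_t}{b_t},\qquad P=\sum_{t<T}\frac{\E\|o_t\|_{\hS}^2}{b_t}.
\]
Summing $\E\|\psi_{t+1}\|^2\le\E\|\psi_t\|^2-\gamma\E\|\psi_t\|_{\hS}^2+\gamma^2\kappa^2b_t^{-1}\E\|o_t\|_{\hS}^2$ gives $\sum_{t<T}\E\|\psi_t\|_{\hS}^2\le P/4$. Thus $P\le\sum_tb_t^{-1}\E\|\bar o_t\|_{\hS}^2+P/4$. By Proposition~\ref{p:gd},
\begin{equation}\label{eq:P}
4\sum_{t<T}\E\|\psi_t\|_{\hS}^2\le P\le C(1+\eta)^2\Omega .
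\end{equation}

\medskip\noindent\textbf{Step 3: stability of $\psi$.}
The difference $\delta_t=\psi_t-\psi_t'$ satisfies
\[
\delta_{t+1}=(I-\gamma\hS_-)\delta_t+\gamma\phi_t+\gamma\chi_t,\qquad
\phi_t=\tfrac1n\big(\ip{x_0,\psi_t'}x_0-\ip{x_1,\psi_t}x_1\big),
\]
where $\chi_t$ is the difference of the two minibatch terms. It is centered given the data and the past. Treating index $1$ separately, and using that $\delta_t$ is centered given the data,
\[
\E\|\chi_t\|^2\le\frac{\kappa^2}{b_t}\Big(\E\|d_t-d_t'\|_{\hS_-}^2+\E\|\delta_t\|_{\hS_-}^2+\frac4n\E\|o_t\|_{\hS}^2\Big),\qquad
\E\|\phi_t\|_{G_-}^2\le\frac{4\eta}n\E\|\psi_t\|_{\hS}^2 .
\]
We have $2\ip{\delta,\phi}\le\|\delta\|_{\hS_-+\lambda}^2+\|\phi\|_{G_-}^2$, $\gamma\|\phi\|^2\le\frac54\|\phi\|_{G_-}^2$ and $\gamma\lambda=1/T$. Therefore
\[
\|(I-\gamma\hS_-)\delta+\gamma\phi\|^2\le(1+\tfrac1T)\|\delta\|^2-\tfrac\gamma2\|\delta\|_{\hS_-}^2+\tfrac{7\gamma}2\|\phi\|_{G_-}^2 .
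\]
Combining these estimates,
\begin{align*}
\E\|\delta_{t+1}\|^2\le{}&(1+\tfrac1T)\E\|\delta_t\|^2-\tfrac\gamma4\E\|\delta_t\|_{\hS_-}^2\\
&+\gamma\Big(\frac{14\eta}n\E\|\psi_t\|_{\hS}^2+\frac{\E\|d_t-d_t'\|_{\hS_-}^2}{4b_t}+\frac{\E\|o_t\|_{\hS}^2}{nb_t}\Big).
\end{align*}
Divide by $(1+1/T)^{t+1}\in[1,e]$ and sum over $t<T$. By \eqref{eq:P} and Proposition~\ref{p:gd}, $\sum_t\E\|\delta_t\|_{\hS_-}^2\le C(1+\eta)^3\Omega/n$. Since $o_t'-o_t=d_t-d_t'+\delta_t$,
\begin{equation}\label{eq:stab}
\sum_{t<T}\frac{\E\|o_t-o_t'\|_{\hS_-}^2}{b_t}\le C(1+\eta)^3\frac\Omega n .
\end{equation}

\medskip\noindent\textbf{Step 4: the population norm of $\psi$.}
Let $Q_+=I-\gamma\hS_+$ and $H_j=\tau\gamma\sum_{l<T}\ip{x_j,Q_+^lx_n}^2$ for $0\le j\le n$. Since $\gamma\sum_l\hS_+Q_+^{2l}\preceq I$,
\begin{equation}\label{eq:H}
\sum_{j=0}^nH_j\le n\kappa^2\tau .
\end{equation}
Telescoping $Q^l-Q_+^l$ gives
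\[
\ip{x_0,Q^lx_n}=\ip{x_0,Q_+^lx_n}+\sum_{j<l}\frac\gamma n\ip{x_0,Q^{l-1-j}x_0}\ip{x_0,Q_+^jx_n}.
\]
On $\{0,\dots,T-1\}$ the convolution kernel has $\ell^1$ norm at most $\eta$. The Cauchy--Schwarz and Young inequalities give $\ip{x_0,g_j(\hS)x_n}^2\le(1+\eta)^2H_0$ for all $j\le T$. By symmetry in $i$, the right side of \eqref{eq:iso} for $\psi$ is thus at most
\[
\gamma^2(1+\eta)^2\,\E[\Pi H_0],\qquad\Pi=\sum_{t<T}\frac{\ip{x_n,o_t}^2}{b_t},\qquad\E\Pi=P .
\]

If $n=1$, then $\E[\Pi H_0]\le\kappa^2\tau P$ by \eqref{eq:H}. Let $n\ge2$. After averaging over the batches, $\Pi'$ is symmetric in the $n-1$ points $z_0,z_2,\dots,z_{n-1}$, and so is $\hS_+$. Averaging over these indices and using \eqref{eq:H} gives $\E[\Pi'H_0]\le2\kappa^2\tau P$. Symmetry in the indices $2,\dots,n$ gives $\E\ip{x_n,o_t-o_t'}^2\le2\E\|o_t-o_t'\|_{\hS_-}^2$. With $H_0\le n\kappa^2\tau$, \eqref{eq:P} and \eqref{eq:stab},
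\[
\E[\Pi H_0]\le2\E[\Pi'H_0]+2n\kappa^2\tau\sum_{t<T}\frac{\E\ip{x_n,o_t-o_t'}^2}{b_t}\le C(1+\eta)^3\kappa^2\tau\,\Omega .
\]
Finally, $\kappa^2\tau\|(I-\gamma\Sigma)^tw^{\rm lo}\|_\Sigma^2\le V_\lambda(u_t-w_*)$. Adding \eqref{eq:q} completes the proof.
\end{proof}

\section{Upper Bounds for Tail-Averaged SGD}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{th1}]
Insert Propositions~\ref{p:gd} and~\ref{p:sgd} in \eqref{eq:window}. For $\bar v$ only the first is needed. If $b_t\ge n/(t+1)$, then \eqref{eq:key} and \eqref{eq:g} give
\begin{equation}\label{eq:harm}
\frac1{T^2}\sum_{t<T}\frac{V_\lambda(u_t-w_*)}{b_t}\le4\cS_T .
\end{equation}
Since $\cS_t\le(T/t)^2\cS_T$, the rest of the sum is at most $\eta\cS_T\sum_{t=1}^{T-1}(t+1)/t^2\le2\eta\log(eT)\cS_T$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th2}]
The residual filter $L^{-1}\sum_{t=S+1}^T(1-\gamma s)^t$ is at most $\min\{e^{-\gamma Ss},1/(\gamma Ls)\}$. As in \cite{MNR19}, this gives $\|\bar u-w_*\|_\Sigma^2\lesssim\lambda^{2r+1}$, with no condition on $S$ when $r\le1/2$.

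For $\mu\le1$ and $s\le\kappa^2$,
\[
\frac{\mu\,s^{2r}\min\{s,\mu^{1-\nu}\}}{(s+\mu)^2}\lesssim\mu^\beta .
\]
For $r\le1/2$, bound the minimum by $s$. For $r>1/2$, bound it by $s^{1-a}\mu^{(1-\nu)a}$ with $a=\min\{2r-1,1\}$. Write $\tilde t=1+\gamma t$. It follows that
\[
\cS_t\lesssim(\sigma^2\lambda^{-\nu}+\tilde t^{-\beta})/n,\qquad t\le T ,
\]
where for $\lambda_t>1$ we use $\lambda_ts/(s+\lambda_t)^2\le1$. Since $\eta\le1$ and $1/n\lesssim\lambda$, Theorem~\ref{th1} gives $\cR\lesssim\cF(\lambda)+\mathrm I+\mathrm{II}$, with
\[
\mathrm I=\lambda\gamma^2\sum_{t<T}\frac{\sigma^2\lambda^{1-\nu}+\lambda\tilde t^{-\beta}}{b_t},\qquad
\mathrm{II}=\lambda\gamma^2\sup_{0<s\le\kappa^2}s^{2r}\min\{s,\lambda^{1-\nu}\}\sum_{t<T}\frac{e^{-2\gamma st}}{b_t}.
\]
For GD both terms are absent. We use $\gamma\sum_{t<T}\tilde t^a\lesssim\lambda^{-a-1}$ for $a>-1$, and $\gamma\sum_t\tilde t^ae^{-2\gamma st}\lesssim s^{-a-1}$ for $a\ge0$.

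(a) Here $1/b_t=1/(\gamma\lambda m)$. Since $\tilde t^{-\beta}\le\tilde t^{-\omega}$ and $\omega<1$, we get $\mathrm I\lesssim(\sigma^2\lambda^{-\nu}+\lambda^\omega)/m$. Also $\mathrm{II}\lesssim m^{-1}\sup_ss^{2r}\min\{1,\lambda^{1-\nu}/s\}\lesssim\lambda^\omega/m$.

(b) Here $1/b_t\lesssim\tilde t/(\gamma n)$. Since $\beta<2$, we get $\mathrm I\lesssim(\sigma^2\lambda^{-\nu}+\lambda^\beta)/n$. The contribution that $\mathrm{II}$ bounds is controlled directly by \eqref{eq:harm}.

(c) Let $\varphi(u)=u^{-2r}$ if $r\le1/2$, and $\varphi(u)=u^{-2r}\min\{1,\lambda^{1-\nu}u\}$ otherwise. Set
\begin{equation}\label{eq:sched}
b_t=\left\lceil\frac m4\left(\frac{(1+\gamma t)^{\nu/2-1}}{\sum_{j<T}(1+\gamma j)^{\nu/2-1}}+\frac{\varphi(1+\gamma t)}{\sum_{j<T}\varphi(1+\gamma j)}\right)\right\rceil .
\end{equation}
This schedule is nonincreasing and has budget at most $T+m/2\le m$. Integrating on either side of $u=\lambda^{\nu-1}$ shows that $\gamma\sum_{t<T}\varphi(\tilde t)\lesssim\ell(\lambda)\lambda^{\beta-1}$. Therefore
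\[
\frac1{b_t}\lesssim\frac1{\gamma m}\min\Big\{\lambda^{-\nu/2}\tilde t^{1-\nu/2},\ \frac{\ell(\lambda)\lambda^{\beta-1}}{\varphi(\tilde t)}\Big\}.
\]
The first bound and $\beta+\nu/2<2$ give $\mathrm I\lesssim(\sigma^2\lambda^{-\nu}+\lambda^\beta)/m$. The second bound and $1/\varphi(u)\le u^{2r}+\mathbf 1_{\{r>1/2\}}\lambda^{\nu-1}u^{2r-1}$ give $\mathrm{II}\lesssim\ell(\lambda)\lambda^\beta/m$.
\end{proof}

\section{Lower Bounds}

The map $(X,Y)\mapsto(c_1X,c_2Y)$ changes $(\kappa,R,C_\nu,\sigma)$ into $(c_1\kappa,\,c_2c_1^{-1-2r}R,\,c_1^{2\nu}C_\nu,\,c_2\sigma)$ and multiplies risks by $c_2^2$. SGD with step $\gamma$ on the new data corresponds to SGD with step $c_1^2\gamma$ on the old data. Taking $c_1,c_2$ to be small constants, we may construct our examples with
\[
\kappa^2=2,\qquad R=2,\qquad C_\nu=3 .
\]
For SGD we may also assume that $\gamma\le1/8$, $n\lambda\ge1$, and $\lambda$ is below any fixed constant, by the choice of $\tau_0$.

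\subsection{A family of inputs}

Let $\mathsf e_0,\dots,\mathsf e_d$ be orthonormal. Take $\mu,p$ with $d\mu^\nu\le1$ and $d\mu\le p\le1$, a number $\delta\in[0,1/2]$, and signs $\varsigma\in\{\pm1\}^d$. Let $X$ equal
\[
\mathsf e_0\pm\mathsf e_j\ \text{ with probability }\tfrac\mu2(1\pm\delta\varsigma_j),\qquad
\mathsf e_0\ \text{ with probability }p-d\mu,\qquad0\ \text{ otherwise}.
\]
With $\bar\varsigma=\sum_j\varsigma_j\mathsf e_j$,
\[
\Sigma=p\,\mathsf e_0\otimes\mathsf e_0+\mu\sum_{j=1}^d\mathsf e_j\otimes\mathsf e_j+\mu\delta(\mathsf e_0\otimes\bar\varsigma+\bar\varsigma\otimes\mathsf e_0).
\]
The top eigenvalue is at most $2$. By interlacing, the others are at most $\mu$. Thus $\cN(t)\le(2/t)^\nu+d(\mu/t)^\nu\le3t^{-\nu}$.

\subsection{The benchmark}

\begin{prop}\label{p:minimax}
If $\sigma^2\le n$, every possibly randomized predictor $\hat f$ based on $n$ observations satisfies $\sup_{\cP(r,\sigma)}\E(\hat f(X)-\ip{w_*,X})^2\gtrsim\Phi_n$.
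\end{prop}

\begin{proof}
We use Assouad's method \cite{Tsy09}. Let $w_*=a_0\mathsf e_0+a\bar\varsigma$ and $Y=\ip{w_*,X}+\sigma\Xi$, where $\Xi$ is independent of $X$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Write $H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. A shift of $\Xi$ by $u$ has $H^2\le\pi^2u^2/4$. Flipping $\varsigma_j$ changes the law only on $\{X=\mathsf e_0\pm\mathsf e_j\}$, so the two laws satisfy
\[
H^2\le\min\{2\mu,\ 4\mu\delta^2+2\pi^2\mu a^2/\sigma^2\}.
\]
For $\sigma=0$ only the first bound is used. The $n$-fold products are within total variation $\sqrt{nH^2}\le1/2$ if
\begin{equation}\label{eq:test}
n\mu\le\tfrac18,\qquad\text{or}\qquad n\mu\delta^2\le\tfrac1{32}\ \text{ and }\ 16\pi^2n\mu a^2\le\sigma^2 .
\end{equation}
In that case, for uniform $\varsigma$, the sign of $\hat f(\mathsf e_0+\mathsf e_j)-a_0$ differs from $\varsigma_j$ with probability at least $1/4$. Each point $\mathsf e_0+\mathsf e_j$ has mass at least $\mu/4$, so the worst-case risk is at least $d\mu a^2/16$. Below, $d=\lfloor(4\mu)^{-\nu}\rfloor$ and $c$ is a small constant.

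First take $\mu=\max\{1/n,\mu_1\}/8$, $p=1$, $\delta=a_0=0$ and $a=c\mu^r/\sqrt d$. Then $w_*$ is an eigenvector with eigenvalue $\mu$ and norm $c\mu^r$, and \eqref{eq:test} holds. The risk is $\gtrsim\mu_1^{2r+1}+n^{-2r-1}$. This suffices for $r\le1/2$: use $\mu_2^\beta\le\max\{t^\beta,\sigma^2t^{-\nu}\}$ at $t=\max\{1/n,\mu_1\}$. It also suffices for $\sigma>1$, since then $n^{-1-\beta}\le\mu_2^\beta/n\le\sigma^2/n\le\mu_1^{2r+1}$.

For $r>1/2$ and $\sigma\le1$, also take $\mu=\max\{1/n,\mu_2\}/8$ and $\delta=(32n\mu)^{-1/2}$. Let $p=(4\mu)^{1-\nu}$ if $r\le1$, and $p=1$ otherwise. Then $d\mu\le p/4$ and $p^{2r-2}\mu^2\asymp\mu^{\beta+\nu}$. The top eigenvalue $\Lambda\in[p,p+\mu]$ does not depend on $\varsigma$. The corresponding eigenvector
\[
w_*=c\Lambda^r\Big(\mathsf e_0+\frac{\mu\delta}{\Lambda-\mu}\,\bar\varsigma\Big)
\]
has norm at most $2c\Lambda^r$, so Assumption~\ref{a2} holds. Here $n\mu a^2\asymp c^2\mu^{\beta+\nu}$. Hence \eqref{eq:test} holds, and the risk is $\gtrsim\mu^\beta/n\asymp\mu_2^\beta/n+n^{-1-\beta}$.
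\end{proof}

\subsection{Early noise persists}

\begin{lemma}\label{l:early}
In the normalization above, for every schedule and every $p\in[64\lambda,1]$,
\[
\cR\gtrsim\lambda\,p^{2r}\min\{p,\lambda^{1-\nu}\}\;\gamma^2\sum_{0\le t\le1/(64\gamma p)}\frac1{b_t}.
\]
\end{lemma}

\begin{proof}
Take $\mu=\lambda$, $\delta=0$, $d=\lfloor\min\{p,\lambda^{1-\nu}\}/\lambda\rfloor\ge64$, $w_*=p^r\mathsf e_0$ and no noise. We work in the span of $\mathsf e_0,\dots,\mathsf e_d$, where $\Sigma\succeq\lambda I$. By \eqref{eq:e},
\[
\bar w-\bar v=\sum_{t<T}A_t(\hS)\Delta_t,\qquad A_t(s)=\frac\gamma L\sum_{k=\max\{S,t\}+1}^T(1-\gamma s)^{k-1-t},
\]
where $\Delta_t=\Delta_t[\ip{x_i,w_*-w_t}]$. For $t\le T/2$ and $s\le4\lambda$, we have $A_t(s)\ge\frac\gamma2(1-4/T)^T\gtrsim\gamma$. Let $\mathsf P$ be the spectral projector of $\hS$ on $[0,4\lambda]$. By orthogonality of martingale differences,
\[
\cR\ge\E\|\bar w-\bar v\|_\Sigma^2\gtrsim\lambda\gamma^2\sum_{t\le T/2}\E\|\mathsf P\Delta_t\|^2 .
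\]
Without noise, $\|w_t-w_*\|\le p^r$. Computing the variance over $B_t$, and applying Jensen's inequality over the earlier batches, gives
\begin{equation}\label{eq:var}
b_t\,\E\|\mathsf P\Delta_t\|^2\ge\E\Big[\frac1n\sum_i\ip{x_i,w_*-v_t}^2\|\mathsf Px_i\|^2\Big]-16\lambda^2p^{2r}.
\end{equation}

Fix $t\le1/(64\gamma p)$, so that $t\le T/2$. Let $\hat p$ be the fraction of nonzero inputs. Each of them has $\ip{x_i,w_*}=p^r$ and $|\ip{x_i,v_t}|\le\sqrt2\,\gamma t\|\hS w_*\|\le2\gamma t\hat p\,p^r$. By Markov's inequality, the event $\mathcal E=\{\gamma t\hat p\le1/4\}$ has probability at least $15/16$. On $\mathcal E$, the bracket in \eqref{eq:var} is at least $p^{2r}\Tr[\mathsf P\hS]/4$.

The compression of $\hS$ to the span of $\mathsf e_1,\dots,\mathsf e_d$ is diagonal. Its entries $\hat\mu_j$ are the frequencies of $\{\mathsf e_0\pm\mathsf e_j\}$. Put $J=\sum_j\hat\mu_j\mathbf 1_{\{\hat\mu_j\le4\lambda\}}\le4d\lambda$. By interlacing, each entry counted in $J$, except the largest, is bounded by a distinct eigenvalue of $\hS$ in $[0,4\lambda]$. Thus $\Tr[\mathsf P\hS]\ge J-4\lambda$. Since $n\lambda\ge1$,
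\[
\E[\hat\mu_j\mathbf 1_{\{\hat\mu_j>4\lambda\}}]\le\frac{\E\hat\mu_j^2}{4\lambda}\le\frac\lambda2 .
\]
So $\E J\ge d\lambda/2$ and $\E[J\mathbf 1_{\mathcal E}]\ge d\lambda/4$. The right side of \eqref{eq:var} is therefore at least $p^{2r}(d\lambda/16-\lambda-16\lambda^2)\ge p^{2r}d\lambda/32$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th2}]
We bound $\cR$ below by each term separately.

\emph{The term $\lambda^{2r+1}$.} Take $X=\sqrt\lambda\,\mathsf e_0$ a.s., $w_*=\lambda^r\mathsf e_0$ and no noise. Then $w_*-w_t=(1-1/T)^tw_*$, so the risk is at least $\lambda^{2r+1}/16$.

\emph{The term $\sigma^2\lambda^{-\nu}/\min\{n,m\}$.} Write $\cR(r,\sigma)$ for $\cR$. Let $\cR_0$ be the worst risk over the laws with $w_*=0$ and $\sigma=1$, which does not depend on $r$. The algorithm is linear in the labels, so
\begin{equation}\label{eq:lin}
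\sigma^2\cR_0\le\cR(r,\sigma)\le2\cR(r,0)+2\sigma^2\cR_0 .
\end{equation}
The bound of Theorem~\ref{th1} is largest when all $b_t=1$. Hence Appendix~\ref{s:upper} gives $\cR(0,0)\le C\lambda$ for every schedule. The algorithm reads at most $\bar n=\min\{n,m\}$ observations, chosen independently of the data; for GD, $\bar n=n$. Apply Proposition~\ref{p:minimax} with $\bar n$ observations, $r=0$ and $\sigma^2=\bar n(A\lambda)^{1+\nu}$. By \eqref{eq:lin},
\[
cA\lambda\le2C\lambda+2\bar n(A\lambda)^{1+\nu}\cR_0 .
\]
Take $A=4C/c$ and $\tau_0\ge A$. Then $\cR_0\gtrsim\lambda^{-\nu}/\bar n$, and \eqref{eq:lin} gives the claim.

\emph{The term $\lambda^\beta/n$.} Since $\bar v$ is the mean of $\bar w$ given the data, it suffices to treat GD. For GD, Theorem~\ref{th1} gives $\cR_0\le C\lambda^{-\nu}/n$. Proposition~\ref{p:minimax} and \eqref{eq:lin} with $\sigma^2=(a\lambda)^{\beta+\nu}$ give
\[
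ca^\beta\lambda^\beta/n\le2\cR(r,0)+2Ca^{\beta+\nu}\lambda^\beta/n .
\]
A small constant $a$ yields $\cR(r,0)\gtrsim\lambda^\beta/n$, and $\cR(r,\sigma)\ge\cR(r,0)$ for every $\sigma$.

\emph{The term $\lambda^\omega/m$ for constant batches.} The sum in Lemma~\ref{l:early} is at least $1/(64\gamma pb)$, and $\gamma\lambda/b=1/m$. Thus $\cR\gtrsim p^{2r-1}\min\{p,\lambda^{1-\nu}\}/m$. Choose $p=\lambda^{1-\nu}$ if $r\le1/2$, and $p=1$ otherwise.

\emph{The term $\ell(\lambda)\lambda^\beta/m$ for general schedules.} For dyadic $p\in[64\lambda,1/16]$, the sets of steps
\[
I_p=\{t:\ 1/(128\gamma p)<t\le1/(64\gamma p)\}
\]
are disjoint and have $|I_p|\gtrsim1/(\gamma p)$. By Cauchy--Schwarz and Lemma~\ref{l:early},
\[
\sum_{t\in I_p}b_t\ge\frac{|I_p|^2}{\sum_{t\in I_p}1/b_t}\gtrsim\frac{\lambda\,p^{2r-2}\min\{p,\lambda^{1-\nu}\}}{\cR}.
\]
The last numerator has order $\lambda^\beta$ at $p\asymp\lambda$ if $r\le1/2$, at $p\asymp\lambda^{1-\nu}$ if $1/2\le r\le1$, and at $p\asymp1$ if $r\ge1$. If $r=1/2$, it equals $\lambda^\beta$ for all $p\le\lambda^{1-\nu}$. If $r=1$, it equals $\lambda^\beta$ for all $p\ge\lambda^{1-\nu}$. Summing over dyadic $p$ gives $m\gtrsim\ell(\lambda)\lambda^\beta/\cR$.
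\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\sigma>0$ we have $\sigma^2\mu_1^{-\nu}/n=\mu_1^{2r+1}$ and $\sigma^2\mu_2^{-\nu}=\mu_2^\beta$. With $\beta\le2r$, this gives $\cF(\lambda_*)\lesssim\Phi_n$, which is also clear for $\sigma=0$. In particular, $\lambda_*^\beta\lesssim n\Phi_n$. Choose $\gamma=1/(4\kappa^2)$, $S=\lfloor T/2\rfloor$ and an admissible $T\asymp1/\lambda_*\le n$. Sufficiency now follows from Theorem~\ref{th2}. The schedule $\lceil n/(t+1)\rceil$ has budget at most $T+n\log(eT)$.

Conversely, suppose that $\cR\le A\Phi_n$, and let the constants depend on $A$. If $m\le n$, Proposition~\ref{p:minimax} gives $\cR\gtrsim\Phi_m\ge(n/m)^{1/2}\Phi_n$. Hence $m\gtrsim n$.

Next, $\lambda\gtrsim\lambda_*$. If $\lambda_*=1/n$, this holds by admissibility. Otherwise $\Phi_n\asymp\sigma^2\lambda_*^{-\nu}/n$, and it follows from $\cR\gtrsim\sigma^2\lambda^{-\nu}/n$. Theorem~\ref{th2} now gives $m\gtrsim\lambda_*^\omega/\Phi_n$ for constant batches, and $m\gtrsim\ell(\lambda_*)\lambda_*^\beta/\Phi_n$ in general.
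\end{proof}

\end{document}
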